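\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Equilibrium Selection in Submodular Mean Field Games\\ of Stochastic Recursive Systems}
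\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies large populations described by forward-backward stochastic differential equations whose consistency condition may have many solutions. The coefficients are bounded, Lipschitz and submodular, and each agent has an independent additive Brownian noise. No potential, Lasry--Lions monotonicity or short horizon is assumed. We introduce entropy solutions of the master equation, a non-conservative system on the space of probability measures, and prove existence and uniqueness. For generic initial distributions, the $N$-agent system then converges along the whole sequence to one deterministic solution of the consistency condition, which the entropy solution identifies. This gives a selection principle for the open-loop Nash equilibria of convex submodular games with recursive benchmarks and box constraints on the controls.
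\end{abstract}

\section{Introduction}\label{sect:1}

Mean field games \cite{LL,HMC} replace a game with many weakly coupled agents by a control problem for one agent and a consistency condition. Zhang and Li \cite{ZL} applied this method to recursive systems, in which the agents have forward and backward states and use controls in a convex set. Their consistency condition is a mean field forward-backward stochastic differential equation (FBSDE) with a projection operator. They solve it by a monotonicity argument and obtain $\epsilon$-Nash strategies.

The problem first posed in \cite{ZL} is to find the \emph{exact} open-loop Nash equilibrium of the $N$-agent game. Without monotonicity, the $\epsilon$-Nash property says little about this equilibrium. The consistency condition then typically has several solutions, and limits of approximate equilibria fill the whole set of weak mean field equilibria \cite{La}. With nondegenerate noise, however, the $N$-agent Hamiltonian system has only one solution. The selection problem asks whether this solution converges as $N\to\infty$, and to which equilibrium.

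Answers were first given for two-state models \cite{CDFP,BZ} and for a scalar linear-quadratic model \cite{DT}, where the master equation reduces to a scalar conservation law in one variable. Cecchin and Dianetti \cite{CD} treated linear-quadratic potential games. The closest result to ours is due to Daudin, Jackson and Seeger \cite{DJS}. They prove, with a rate, that open-loop equilibria of \emph{submodular potential} games converge to the minimizer of the potential for generic initial distributions. They also note that without a potential it is unclear how even to guess the limit.

Submodularity alone gives a minimal and a maximal equilibrium \cite{DFFN} and extremal solutions of the master equation \cite{MZ}, but the $N$-agent game does not consistently choose either of them \cite{DJS}. Lions and Seeger \cite{LS} studied the finite-dimensional analogue of this master equation. They showed that its discontinuous solutions are not unique and that different regularizations select different ones. They also pointed out that the usual entropy solutions are unavailable, because the system is not conservative. Weak solutions selected by a potential or by a scalar conservative structure are studied in \cite{CeD,GM}.

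The main contribution of this paper is a selection principle for submodular systems that have no potential. It holds in every dimension and on every finite horizon, for bounded Lipschitz coefficients satisfying the sign conditions (A2) below. There are two results.

(1) The master equation has exactly one entropy solution (Theorem \ref{th1}). Its shocks move with the drift averaged along the straight segment joining the two adjacent states.

(2) The $N$-agent system converges to a single deterministic equilibrium, the one driven by the entropy solution (Theorem \ref{main}). This holds for a dense $G_\delta$ set of initial laws, which contains all but countably many diagonal translates of any given law. An exceptional set is unavoidable (Remark \ref{example}).

We obtain no rate, and we do not treat closed-loop equilibria. The volatility is uncontrolled and the marginal costs are bounded, so the linear-quadratic model of \cite{ZL} is not a special case.

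In \cite{DJS} the game is compared with a control problem that has the same number of agents. Without a potential there is no such control problem, and we have to compare systems of different sizes, driven by unrelated noises, across their shocks. The steps are as follows.

\textit{Step 1}: Form the upper and lower limits of the decoupling fields of the $N$-agent systems, and show that they satisfy viscosity inequalities (Lemma \ref{lemE2}).

\textit{Step 2}: Show that they also satisfy a shock inequality (Lemma \ref{lemE3}). The proof uses a travelling wave of width $1/N$ in the space of measures. The variance of the empirical measure determines the shape of this wave but not its speed.

\textit{Step 3}: Prove a comparison principle and apply it to trajectories. This has three parts.

\textit{Step 3-1}: Construct a smooth function of two measures that controls the failure of stochastic order and decreases along ordered drifts (Appendix \ref{app2} and Proposition \ref{key}).

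\textit{Step 3-2}: Use the shock inequality to exclude a crossing of two solutions by a jump, and the viscosity inequalities to exclude a continuous crossing (Proposition \ref{key}).

\textit{Step 3-3}: Deduce that \emph{all} limit trajectories from strictly ordered initial laws are ordered (Lemma \ref{order}). This forces uniqueness for generic initial laws.

Several tools are borrowed. Half-relaxed limits come from \cite{BP}, travelling-wave barriers for fronts from \cite{BS}, and concave doubling functions from \cite{IL}. The average along a segment is Vol'pert's \cite{Vo}. Testing against a constant state goes back to Kruzhkov \cite{Kr}, and Giga \cite{Gi} developed viscosity solutions with shocks for scalar equations in finite dimension. Translating one solution to make a comparison strict is an idea used in \cite{FP} and in \cite[Proposition 3.7]{DJS}.

Section \ref{sect2} formulates the system, the game and the entropy solutions. Section \ref{sect3} proves the selection principle. Appendix \ref{app1} contains the comparison argument, and Appendix \ref{app2} the properties of stochastic order that it needs.

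\section{Preliminaries}\label{sect2}

Fix $T>0$ and $d\ge1$. Forward variables are $x=(x_1,\dots,x_d)$ and backward variables are $y=(y_0,y_1,\dots,y_d)$. The index $a$ runs over $0,\dots,d$ and the index $l$ over $1,\dots,d$. Inequalities, minima and positive parts of vectors are taken coordinatewise. We write $\one=(1,\dots,1)$ and $\jp{x}=(1+|x|^2)^{1/2}$.

Let $\cP_p$ be the set of probability measures on $\R^d$ with finite $p$-th moment, with Wasserstein distance $\bd_p$. Put $m(h)=\int h\,\dd m$ and $M(m)=\int|z|^2\,\dd m$. \emph{Unless $\bd_2$ is mentioned, $\cP_2$ carries the topology of $\bd_1$.} Thus $M$ is lower semicontinuous and has compact sublevel sets. We write $m\preceq m'$ if $m(h)\le m'(h)$ for all nondecreasing Lipschitz $h$. By Strassen's theorem, this means that $X\le X'$ for some coupling. For $s\in\R$, $m+s$ is the translate of $m$ by $s\one$. We write $m\prec m'$ if $m+s\preceq m'$ for some $s>0$.

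Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions, and let $\mathbb F$ be their augmented filtration. The large-population system is
\begin{equation}\label{FB}
\left\{
\begin{array}{l}
\dd x^i_t=b(t,x^i_t,y^i_t)\,\dd t+\dd W^i_t,\\[1mm]
\dd y^i_t=-f(t,x^i_t,y^i_t,m^{N,i}_t)\,\dd t+\sum_{j=1}^N z^{ij}_t\,\dd W^j_t,\\[1mm]
y^i_T=g(x^i_T,m^{N,i}_T),\qquad 1\le i\le N,
\end{array}\right.
\end{equation}
where $m^{N,i}_t=\frac1{N-1}\sum_{j\ne i}\delta_{x^j_t}$. We also write $m^N_t=\frac1N\sum_j\delta_{x^j_t}$. The coefficients have the form
\[
b_l=b_l(t,x_l,y_l),\qquad f_a=f_a(t,x,y_a,y_0,m),\qquad g_a=g_a(x,m),
\]
with $m\in\cP_1$. We assume the following.
\begin{description}
\item[(A1)] $|b|,|f|,|g|\le B$, and every component is $L$-Lipschitz in each of its arguments, for $\bd_1$ in the measure. Here $L\ge1$.
\item[(A2)] $b_l$ is nondecreasing in $y_l$. The functions $f_a$ and $g_a$ are nondecreasing in $m$ for $\preceq$, and in $x_j$ for every $j\ne a$. For $l\geq1$, $f_l$ is nondecreasing in $y_0$.
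\end{description}
No sign is imposed on the dependence of $b_l$, $f_l$, $g_l$ on $x_l$, or of $f_a$ on $y_a$.

We use the following case of Delarue's theorem \cite{De}. An FBSDE with identity diffusion matrix, whose coefficients are bounded, continuous, Lipschitz in $(x,y)$ and independent of $z$, has a unique solution from every initial condition. Moreover, the backward state is a continuous function of time and the forward state, Lipschitz in the latter. For \eqref{FB} this gives
\[
y^i_t=V^{N,i}(t,x^1_t,\dots,x^N_t),\qquad |V^{N,i}|\le B_1:=B(1+T).
\]

We now describe the game. Agent $i$ chooses a square integrable, $\mathbb F$-progressive control $u^i$ with values in $U\subset\R^d$, and her state satisfies $\dd x^i_t=u^i_t\,\dd t+\dd W^i_t$. Her cost is
\[
\mathcal J_i(u^i,u^{-i})=\E\Big[\int_0^T\Big(\tfrac12|u^i_t|^2+F(t,x^i_t,\eta^i_t,m^{N,i}_t)\Big)\dd t+G(x^i_T,m^{N,i}_T)\Big],
\]
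where the recursive benchmark $\eta^i$ solves
\[
\dd\eta^i_t=-f_0(t,\eta^i_t,m^{N,i}_t)\,\dd t+\textstyle\sum_j\zeta^{ij}_t\,\dd W^j_t,\qquad \eta^i_T=g_0(m^{N,i}_T).
\]
For example, suppose agent $j$ has a backward state with generator $\phi_1(x^j)+cY^j$ and terminal value $\phi_2(x^j_T)$. The average of these states over $j\ne i$ is such a benchmark.

\medskip
\noindent\textbf{Problem (NG).} Find $(u^1,\dots,u^N)$ such that each $u^i$ minimizes $\mathcal J_i(\cdot,u^{-i})$.

\medskip
\noindent The game is linked to \eqref{FB} by a further assumption.
\begin{description}
\item[(A3)] $U$ is a product of nonempty closed intervals $U_l$. The costs $F,G$ are continuous, bounded at $x=0$, and convex and $C^1$ in $x$. The functions $f_0,g_0$ do not depend on $x$. Moreover $f_l=-\partial_{x_l}F$, $g_l=-\partial_{x_l}G$, and $b_l$ equals the projection $\mathbf P_{U_l}(y_l)$ for $|y_l|\le T\|f\|_\infty+\|g\|_\infty$.
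\end{description}
In this case (A2) says that the costs are submodular.

\begin{proposition}\label{game}
Under \emph{(A1)} and \emph{(A3)}, Problem \emph{(NG)} has a unique solution. It is $u^i=\mathbf P_U(y^i_1,\dots,y^i_d)$, with $\eta^i=y^i_0$, where $(x^i,y^i)_i$ solves \eqref{FB}.
\end{proposition}

\paragraph{Proof.}
The processes $\eta^i$ and $m^{N,i}$ do not depend on $u^i$, so $\mathcal J_i$ is convex in $u^i$. Its derivative in a direction $w$ is $\E\int_0^T(u^i_t-p^i_t)\cdot w_t\,\dd t$, where $p^i_t=-\E[D_xG+\int_t^TD_xF\,\dd s\,|\,\mathcal F_t]$. Hence $u^i$ is optimal if and only if $u^i=\mathbf P_U(p^i)$. With $y^i=(\eta^i,p^i)$, these $N$ conditions are exactly \eqref{FB}.\hfill$\Box$

\medskip
The consistency condition for \eqref{FB}, with initial law $m_0$, is
\begin{equation}\label{cc}
\left\{
\begin{array}{l}
\dd x_t=b(t,x_t,y_t)\,\dd t+\dd W_t,\qquad \dd y_t=-f(t,x_t,y_t,m_t)\,\dd t+z_t\,\dd W_t,\\[1mm]
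y_T=g(x_T,m_T),\qquad m_t=\mathrm{Law}(x_t).
\end{array}\right.
\end{equation}
Under (A3) its solutions are the mean field equilibria. Its master equation, for $V(t,x,m)\in\R^{1+d}$ with $V(T,\cdot,\cdot)=g$, is
\begin{equation}\label{master}
\begin{aligned}
&\partial_tV_a+\tfrac12\Delta_xV_a+b(t,x,V)\cdot D_xV_a+f_a(t,x,V,m)\\
&\qquad+\int\Big(\tfrac12\dv_zD_mV_a(z)+b\big(t,z,V(t,z,m)\big)\cdot D_mV_a(z)\Big)m(\dd z)=0 .
\end{aligned}
\end{equation}
Solutions of \eqref{master} become discontinuous in $m$ in general, so we need a weak formulation.

A \emph{test function} has the form
\[
\Phi(t,x,m)=\Theta\big(t,x,m(h_1(t,\cdot)),\dots,m(h_n(t,\cdot)),M(m)\big),
\]
where $\Theta$ is $C^2$ and the $h_r$ are $C^2$ with bounded first and second derivatives. Its measure derivative is $D_m\Phi(z)=\sum_r\partial_r\Theta\,D_zh_r(t,z)+2z\,\partial_M\Theta$. We call $\Phi$ \emph{upper} at a point if $\Theta$ is nondecreasing in its last variable near that point, and \emph{lower} if $-\Phi$ is upper. For a Borel map $v:\R^d\to\R^{1+d}$ and for $w\in\R^{1+d}$, set
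\begin{align*}
\cS^+[v]\Phi&=\partial_t\Phi+\int\Big(\tfrac12\dv_zD_m\Phi(z)+\sup_{y\le v(z)}b(t,z,y)\cdot D_m\Phi(z)\Big)m(\dd z),\\
\cH^+_a(t,x,w,m,p)&=\sup\big\{b(t,x,y)\cdot p+f_a(t,x,y,m):\ y\le w,\ y_a=w_a\big\}.
\end{align*}
Define $\cS^-$ and $\cH^-_a$ in the same way, with infima over $y\ge v(z)$ and $y\ge w$. Under (A2), the supremum in $\cS^+$ is attained at $y=v(z)$ when $D_m\Phi(z)\ge0$.

\begin{definition}\label{def}
A bounded upper semicontinuous map $V:[0,T]\times\R^d\times\cP_2\to\R^{1+d}$ is an \emph{entropy subsolution} if the following three conditions hold. In the last two, $t<T$ and $v=V(t,\cdot,m)$, and neighbourhoods are taken for $\bd_2$.
\begin{description}
\item[(E1)] $V(t,x,m)\le g(x,m)+C\sqrt{T-t}\,\one$ for some constant $C$.
\item[(E2)] If $V_a-\Phi$ has a local maximum at $(t,x,m)$ and $\Phi$ is upper there, then at that point
\[
\cS^+[v]\Phi+\tfrac12\Delta_x\Phi+\cH^+_a(t,x,v(x),m,D_x\Phi)\ge0 .
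\]
\item[(E3)] Let $\psi$ be a test function that is independent of $x$ and upper at $(t,m)$. Let $k:[0,T]\times\R^d\to\R^{1+d}$ be continuous and bounded below. Suppose that $V(s,\cdot,\mu)\le k(s,\cdot)$ for all $(s,\mu)$ near $(t,m)$ with $\psi(s,\mu)<\psi(t,m)$, but that $v\le k(t,\cdot)$ fails. Then
\[
\int_0^1\cS^+\big[(1-\theta)\min(v,k(t,\cdot))+\theta v\big]\psi(t,m)\,\dd\theta\ge0 .
\]
\end{description}
An \emph{entropy supersolution} is bounded and lower semicontinuous, and satisfies $V\geq g-C\sqrt{T-t}\,\one$ and the mirror images of \emph{(E2)} and \emph{(E3)}. That is, we use lower test functions, local minima, $\cS^-$, $\cH^-$, $\max$, and $k$ bounded above, and we reverse the inequalities for $V$, $v$, $\psi$ and in the conclusions.

An \emph{entropy solution} is a pair $\uV\le\oV$ consisting of a supersolution $\uV$ and a subsolution $\oV$.
\end{definition}

\begin{remark}
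Condition \emph{(E3)} is a Rankine--Hugoniot condition. Suppose that $V$ jumps from $v^-$ to $v^+\ge v^-$ across a smooth hypersurface $\{\psi=0\}$ with $D_m\psi\ge0$. Then \emph{(E3)} and its mirror image formally give
\[
\partial_t\psi+\int\Big(\tfrac12\dv D_m\psi+\bar b\cdot D_m\psi\Big)\dd m=0,\qquad
\bar b=\int_0^1b\big(t,\cdot,(1-\theta)v^-+\theta v^+\big)\dd\theta .
\]
In the game, $\bar b$ is the average of $\mathbf P_U$ along a segment, so the constraint set takes part in the selection. This interpretation is not used in the proofs.
\end{remark}

Define, coordinatewise,
\begin{equation}\label{relaxed}
\oV(t,x,m)=\limsup V^{N,i}(t^N,\mathbf x^N),\qquad \uV(t,x,m)=\liminf V^{N,i}(t^N,\mathbf x^N).
\end{equation}
The limits are taken over all sequences with $N\to\infty$, $t^N\to t$, $x^{N,i}\to x$ and $\bd_1(\frac1N\sum_j\delta_{x^{N,j}},m)\to0$. These maps are bounded, and are upper and lower semicontinuous respectively.

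\begin{theorem}\label{th1}
Assume \emph{(A1)} and \emph{(A2)}.
\begin{enumerate}
\item[(i)] If $V$ is an entropy subsolution and $V'$ an entropy supersolution, there is $L_0$ such that
\[
V_a(t,x,m)\le V'_a(t,x',m')+L_0|x-x'|\qquad\text{whenever }m\prec m'.
\]
\item[(ii)] Equation \eqref{master} has exactly one entropy solution, namely the pair \eqref{relaxed}.
\item[(iii)] For every $(t,m)$, we have $\uV(t,\cdot,m+s)=\oV(t,\cdot,m+s)$ for all but countably many $s\in\R$.
\end{enumerate}
\end{theorem}

Existence follows from Lemmas \ref{lemE2} and \ref{lemE3} below. The rest of the proof is in Appendix \ref{app1}.

\section{Main result}\label{sect3}

The entropy solution determines a dynamics for the population.

\begin{definition}\label{flow}
An \emph{entropy flow} from $m_0\in\cP_2$ is a curve $m\in C([0,T];\cP_1)$ that starts at $m_0$ and solves $\partial_tm=\frac12\Delta m-\dv(\beta m)$ in distributions, for some Borel $\beta$ with
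\[
b\big(t,z,\uV(t,z,m_t)\big)\le\beta(t,z)\le b\big(t,z,\oV(t,z,m_t)\big)\qquad m_t(\dd z)\,\dd t\text{-a.e.}
\]
Let $\mathcal G$ be the set of $m_0\in\cP_2$ from which there is exactly one entropy flow.
\end{definition}

Since $\beta$ is bounded, $M(m_t)\le C(1+M(m_0))$, and the usual chain rule applies to test functions along an entropy flow.

\begin{theorem}\label{main}
Assume \emph{(A1)} and \emph{(A2)}.
\begin{enumerate}
\item[(i)] For every $m_0\in\cP_2$, we have $m_0+s\in\mathcal G$ for all but countably many $s\in\R$. The set $\mathcal G$ is a dense $G_\delta$ subset of $(\cP_2,\bd_2)$.
\item[(ii)] Let the initial positions in \eqref{FB} be deterministic, with $\bd_1(m^N_0,m_0)\to0$ and $m_0\in\cP_2$. Then the laws of $m^N$ are tight on $C([0,T];\cP_1)$, and every limit is concentrated on entropy flows from $m_0$.
\item[(iii)] If moreover $m_0\in\mathcal G$, its entropy flow $m$ is the flow of a solution of \eqref{cc}. Along the whole sequence, $\sup_t\bd_1(m^N_t,m_t)\to0$ in probability, and
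\[
\max_{1\le i\le N}\E\sup_{0\le t\le T}\big(|x^i_t-\bar x^i_t|^2+|y^i_t-\bar y^i_t|^2\big)\longrightarrow0 .
\]
Here $(\bar x^i,\bar y^i)$ solves the FBSDE in \eqref{cc} with the flow $m$ frozen, driven by $W^i$ and started at $x^i_0$.
\end{enumerate}
In particular, if \emph{(A3)} also holds and $m_0\in\mathcal G$, the Nash equilibrium of Problem \emph{(NG)} converges, in states and controls, to one mean field equilibrium.
\end{theorem}

The case of i.i.d.\ initial positions with law $m_0$ follows by conditioning on them.

\begin{remark}\label{example}
The exceptional set cannot be removed. Take $d=2$, $T>1$, $U=\R^2$, $F=f_0=g_0=0$, and
\[
G(x,m)=-x_1\tanh m(z_2)-x_2\tanh m(z_1).
\]
This game has no potential. Its equilibria from $\delta_{s\one}$ have terminal mean $p\one$, where $p=s+T\tanh p$, so there are three of them for small $|s|$. Let $s>0$ with $\delta_{s\one}\in\mathcal G$. By symmetry and Lemma \ref{order} below, the entropy flow dominates its own reflection. Thus $p\ge0$, and the largest equilibrium is selected. For $s<0$ the smallest is selected. Letting $s\to0$ from both sides gives two different entropy flows from $\delta_0$.
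\end{remark}

The proof of Theorem \ref{main} rests on several lemmas. The first one localizes the measure variable.

\begin{lemma}\label{loc}
Let $\mathcal O$ be a $\bd_2$-neighbourhood of $(t_0,m_0)$. There are $e_1,\dots,e_n\in C^\infty_c(\R^d)$ and $\sigma_0>0$ such that, for
\[
\omega(t,m)=(t-t_0)^2+\sum_{r\le n}\big(m(e_r)-m_0(e_r)\big)^2+\big(M(m)-M(m_0)\big)^2,
\]
the $\bd_1$-closure of $\{\omega\le\sigma_0\}$ is compact and contained in $\mathcal O$.
\end{lemma}

\paragraph{Proof.}
Compactness follows from the bound on $M$. Let $(e_r)$ be a sequence that determines weak convergence, and take $\sigma_0=1/n$. If the inclusion fails for every $n$, we find $(t_n,m_n)\notin\mathcal O$ with $t_n\to t_0$, $m_n\to m_0$ weakly and $\limsup M(m_n)\le M(m_0)$. Then $\bd_2(m_n,m_0)\to0$, a contradiction.\hfill$\Box$

\medskip
An upper test function is $\bd_1$-lower semicontinuous on such a closure when $\mathcal O$ is small, because $M$ is.

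We prepare the next two proofs together. Fix $a$ and $(t_0,x_0,m_0)$ with $t_0<T$. Take a sequence $(t^N,\mathbf x^N)$ that realizes $\oV_a(t_0,x_0,m_0)$ in \eqref{relaxed}. By symmetry we may take $i=1$. Start \eqref{FB} from $(t^N,\mathbf x^N)$.

Let $\tilde x^{N,j}$ be the projection of $x^{N,j}$ on a centred ball whose radius tends to infinity slowly enough. Then the empirical measure of the $\tilde x^{N,j}$ tends to $m_0$ for $\bd_2$, and $\epsilon_N=\frac1N\sum_j|\tilde x^{N,j}-x^{N,j}|\to0$. Set
\[
\tilde x^j_t=x^j_t+\tilde x^{N,j}-x^{N,j},\qquad \mu_t=\frac1N\sum_j\delta_{\tilde x^j_t}.
\]
Then $\bd_1(\mu_t,m^N_t)\le\epsilon_N$ for all $t$, and $\tilde x^1=x^1$ for large $N$.

Call $\ell:\R^d\to\R^{1+d}$ a \emph{cap} if it is smooth and each component equals a constant larger than $B_1$ outside a compact set. Every bounded upper semicontinuous $v\le B_1\one$ is a bounded pointwise limit of caps $\ell>v$. We use two facts.

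First, let $\mathcal K\subset[0,T]\times\cP_2$ be compact, and let $\ell$ be a cap with $\oV(t,\cdot,m)<\ell$ on $\mathcal K$. Then for large $N$,
\begin{equation}\label{cap}
y^j_t\le\ell(x^j_t)\quad\text{for all }j,\text{ whenever }(t,\mu_t)\in\mathcal K .
\end{equation}
Indeed, a sequence of violations has $x^j_t$ bounded, and a limit point contradicts \eqref{relaxed}.

Second, let $\Phi$ be a test function and let $v$ range over a bounded equi-Lipschitz family. Stop the system so that $M(\mu_t)$ stays bounded, and also $x^1_t$ if $\Phi$ depends on $x$. If $y^j_t\le v(x^j_t)+\rho\one$ for all $j$, with $\rho\ge0$, then the drift of $\Phi(t,x^1_t,\mu_t)$ is at most
\begin{equation}\label{ito}
\cS^+[v]\Phi+\tfrac12\Delta_x\Phi+b(t,x^1_t,y^1_t)\cdot D_x\Phi+C\rho+o(1),
\end{equation}
where $o(1)$ is deterministic and tends to $0$ as $N\to\infty$. This is It\^o's formula. The quadratic covariations that involve an empirical average are $O(1/N)$. Replacing $x^j_t$ by $\tilde x^j_t$ in $b$ and $v$ costs at most $\frac CN\sum_j\min(1,|x^j_t-\tilde x^j_t|)\jp{\tilde x^j_t}\le C\sqrt{\epsilon_N}$.

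\begin{lemma}\label{lemE2}
Under \emph{(A1)}, $\oV$ satisfies \emph{(E1)} and \emph{(E2)}.
\end{lemma}

\paragraph{Proof.}
Taking expectations in \eqref{FB} gives $|V^{N,i}(t,\mathbf x)-g(x^i,m^{N,i})|\le C\sqrt{T-t}$, hence (E1).

Suppose that $\oV_a-\Phi$ has a local maximum equal to $0$ at $(t_0,x_0,m_0)$, and that the inequality in (E2) fails. By dominated convergence and continuity, we can find a cap $\ell>\oV(t_0,\cdot,m_0)$ and $\gamma>0$ such that
\[
\cS^+[\ell]\Phi+\tfrac12\Delta_x\Phi+b(t,x,y)\cdot D_x\Phi+f_a(t,x,y,m')\le-\gamma
\]
for all $(t,x,m)$ in a $\bd_2$-neighbourhood of the point, provided $\bd_1(m',m)\le\gamma$, $y\le\ell(x)$ and $y_a\ge\Phi-\gamma$. Shrink the neighbourhood so that $\oV(t,\cdot,m)<\ell$ and $\oV_a\le\Phi$ on it.

Take $\omega$ from Lemma \ref{loc} and $\sigma$ small. Let $\tau<T$ be the first time at which $\omega(t,\mu_t)+|x^1_t-x_0|^2=\sigma$, and put
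\[
\tilde\Phi=\Phi+\eta\big(\omega+|x-x_0|^2-\sigma/2\big).
\]
For small $\eta>0$ and large $N$, \eqref{cap} and \eqref{ito} show that $y^1_{a,t}-\tilde\Phi(t,x^1_t,\mu_t)$ has positive drift whenever it is positive, up to $\tau$. Its positive part is therefore a submartingale up to $\tau$.

At time $t^N$ this process tends to $\eta\sigma/2>0$. At time $\tau$ it is at most $-\eta\sigma/2+o(1)$, uniformly. The latter follows from compactness, \eqref{relaxed}, the inequality $\oV_a\le\Phi$ and the lower semicontinuity of $\Phi$. This is a contradiction.\hfill$\Box$

\begin{lemma}\label{lemE3}
Under \emph{(A1)}, $\oV$ satisfies \emph{(E3)}.
\end{lemma}

\paragraph{Proof.}
Let $\psi$ and $k$ be as in (E3) at $(t_0,m_0)$, with $\psi(t_0,m_0)=0$. Put $v=\oV(t_0,\cdot,m_0)$ and $k^0=\min(v,k(t_0,\cdot))$. We assume that the integral in (E3) is negative and prove that $v_a(x_0)\le k^0_a(x_0)$. Since $a$ and $x_0$ are arbitrary, this gives the lemma.

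\emph{The wave.} Choose caps $\hat k<\hat\ell$ with $\hat k>k^0$ and $\hat\ell>v$. Put
\[
v^\theta=\hat k+\theta(\hat\ell-\hat k),\qquad c(\theta)=\cS^+[v^\theta]\psi(t_0,m_0),\qquad \bar c=\int_0^1c(\theta)\,\dd\theta .
\]
By dominated convergence we can arrange that $\bar c<0$, with $\hat k(x_0)$ as close to $k^0(x_0)$ as we wish. By upper semicontinuity, there is a neighbourhood of $(t_0,m_0)$ on which
\begin{equation}\label{twocaps}
\oV(t,\cdot,m)<\hat\ell,\qquad\text{and}\qquad \oV(t,\cdot,m)<\hat k\quad\text{if }\psi(t,m)<0 .
\end{equation}

The function $c$ is continuous and nondecreasing. Let $A=\int|D_m\psi(t_0,m_0)|^2\dd m_0$. If $A>0$, define
\[
q(\theta)=\frac2A\int_0^\theta(\bar c-c(r))\,\dd r+\frac{|\bar c|}{A}\,\theta(1-\theta).
\]
If $A=0$, then $c$ is constant and we put $q(\theta)=\theta(1-\theta)$. In both cases $q$ is $C^1$ on $[0,1]$, is positive on $(0,1)$, and vanishes at $0$ and $1$. Moreover,
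\begin{equation}\label{wave}
c(\theta)+\tfrac12Aq'(\theta)\le\bar c/2=:-2\gamma .
\end{equation}
The solution of $\vartheta'=q(\vartheta)$, $\vartheta(0)=\frac12$, is $C^2$ and increases from $0$ at $-\infty$ to $1$ at $+\infty$.

\emph{The barrier.} Take $\omega$ from Lemma \ref{loc} for a small neighbourhood. Let $\tau<T$ be the first time at which $\omega(t,\mu_t)=\sigma$. Define
\begin{gather*}
\tilde\psi=\psi+\eta(\omega-\sigma/2),\qquad \theta_t=\vartheta\big(N\tilde\psi(t,\mu_t)\big),\\
\Pi^j_t=v^{\theta_t}(x^j_t)+C_2(t_0+\sqrt\sigma-t)\one,\qquad \rho_t=\max_{j,a'}\big(y^j_{a',t}-\Pi^j_{a',t}\big)^+ .
\end{gather*}
Here $C_2$ exceeds $B$ plus the supremum, over $\theta$ and $a'$, of $\frac12|\Delta v^\theta_{a'}|+B|Dv^\theta_{a'}|$. Up to $\tau$ we have $y^j_t\le v^{\theta_t}(x^j_t)+(\rho_t+2C_2\sqrt\sigma)\one$.

The martingale part of $\tilde\psi(t,\mu_t)$ is $\frac1N\sum_j\int D_m\tilde\psi(\tilde x^j_t)\cdot\dd W^j_t$. Since $\vartheta''=q'(\vartheta)q(\vartheta)$, the drift of $\theta_t$ equals
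\[
Nq(\theta_t)\Big[\text{drift of }\tilde\psi(t,\mu_t)+\tfrac12q'(\theta_t)\int|D_m\tilde\psi|^2\dd\mu_t\Big].
\]
Choose the neighbourhood, then $\sigma$, then $\eta$ small, and finally $N$ large. By \eqref{ito} and \eqref{wave}, this drift is at most $Nq(\theta_t)(-\gamma+C\rho_t)$.

The covariation of $\theta_t$ with $(\hat\ell-\hat k)(x^j_t)$ has density at most $Cq(\theta_t)\jp{\tilde x^j_t}\le C\sqrt N\,q(\theta_t)$. All components of $\hat\ell-\hat k$ are bounded below by a positive constant, so for large $N$ this term is absorbed by $-\gamma Nq(\theta_t)(\hat\ell-\hat k)$. It follows that every component of $y^j_t-\Pi^j_t$ has drift at least $-CN\rho_t$ up to $\tau$.

\emph{The exit time.} We claim that $\rho_\tau=0$ for large $N$. Suppose first that $\psi(\tau,\mu_\tau)\ge-\eta\sigma/4$. Then $\theta_\tau\ge\vartheta(N\eta\sigma/4)\to1$. By compactness, the first inequality in \eqref{twocaps} holds on the closure of $\{\omega\le\sigma\}$ with $\hat\ell$ lowered by a positive constant. So \eqref{cap} gives $y^j_\tau\le\Pi^j_\tau$. Otherwise $(\tau,\mu_\tau)$ lies in the closure of $\{\omega\le\sigma,\ \psi\le-\eta\sigma/4\}$. On this compact set $\psi<0$, by lower semicontinuity. Then \eqref{cap} and \eqref{twocaps} give $y^j_\tau\le\hat k(x^j_\tau)\le\Pi^j_\tau$.

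Taking conditional expectations, and then the maximum over $j$ and $a'$, we obtain
\[
\E\rho_{t\wedge\tau}\le CN\int_t^T\E\rho_{s\wedge\tau}\,\dd s .
\]
For each fixed large $N$, Gronwall's inequality gives $\rho_{t^N}=0$. Now $\tilde\psi(t^N,\mu_{t^N})\to-\eta\sigma/2$, so $\theta_{t^N}\to0$. Therefore $v_a(x_0)\le\hat k_a(x_0)+C_2\sqrt\sigma$. Let $\sigma\to0$, and then $\hat k(x_0)\to k^0(x_0)$.\hfill$\Box$

\medskip
Applying these two lemmas to $(-x^i,-y^i)$ shows that $\uV$ is an entropy supersolution.

\begin{lemma}\label{limits}
Under \emph{(A1)} and \emph{(A2)}, Theorem \ref{main}\emph{(ii)} holds. In particular there is an entropy flow from each $m_0\in\cP_2$. Moreover, if $\bd_2(m^n_0,m_0)\to0$, any sequence of entropy flows from $m^n_0$ has a subsequence converging in $C([0,T];\cP_1)$ to an entropy flow from $m_0$.
\end{lemma}

\paragraph{Proof.}
The drifts are bounded and the first moments of $m^N_0$ are uniformly integrable. Hence $m^N$ is tight, and so is $\pi^N=\dd t\,\frac1N\sum_i\delta_{(x^i_t,y^i_t)}$. By Skorokhod's theorem we may assume that $(m^N,\pi^N)\to(m,\pi)$ almost surely along a subsequence.

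For $h\in C_c^\infty$, the martingale part of $m^N_t(h)$ has variance $O(1/N)$. Thus $m$ solves the Fokker--Planck equation whose drift $\beta(t,z)$ is the $\pi$-conditional mean of $b(t,z,y)$ given $(t,z)$. Each point $(t,z,y)$ in the support of $\pi$ is a limit of points in the supports of $\pi^N$. So \eqref{relaxed} gives $\uV(t,z,m_t)\le y\le\oV(t,z,m_t)$. Since $b$ is nondecreasing in $y$, $m$ is an entropy flow.

For the last statement, the flows are relatively compact for the same reasons. Along a subsequence, $\beta^nm^n_t\,\dd t$ converges weakly to some $\beta m_t\,\dd t$. The bounds in Definition \ref{flow} pass to the limit, because $b(t,z,\oV)$ is upper and $b(t,z,\uV)$ lower semicontinuous.\hfill$\Box$

\begin{lemma}\label{order}
Assume \emph{(A1)} and \emph{(A2)}. If $m,m'$ are any entropy flows with $m_0\prec m'_0$, then $m_t\prec m'_t$ for all $t$.
\end{lemma}

This lemma is proved at the end of Appendix \ref{app1}, together with the comparison principle.

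\begin{lemma}\label{stab}
Assume \emph{(A1)}. Let $m\in C([0,T];\cP_1)$ be deterministic, and define $(\bar x^i,\bar y^i)$ as in Theorem \ref{main}. Put $\epsilon^i=\sup_t\min\big(1,\bd_1(m^{N,i}_t,m_t)\big)$. Then, with $C$ independent of $i$ and $N$,
\[
\E\sup_t\big(|x^i_t-\bar x^i_t|^2+|y^i_t-\bar y^i_t|^2\big)\le C\,\E(\epsilon^i)^2 .
\]
\end{lemma}

\paragraph{Proof.}
By Delarue's theorem, the frozen FBSDE has a decoupling field $w(t,x)$ that is Lipschitz in $x$. The pair $(x^i,y^i)$ solves the same FBSDE, in the filtration $\mathbb F$, with errors at most $C\epsilon^i$ in the generator and in the terminal value.

Divide $[0,T]$ into intervals $[t_k,t_{k+1}]$ that are short compared with $L$ and the Lipschitz constant of $w$. On each of them, compare $(x^i,y^i)$ with the frozen solution started at $x^i_{t_k}$, whose terminal condition is $w(t_{k+1},\cdot)$. The standard small-time estimate gives
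\[
\E\sup_{[t_k,t_{k+1}]}|y^i_t-w(t,x^i_t)|^2\le C\,\E|y^i_{t_{k+1}}-w(t_{k+1},x^i_{t_{k+1}})|^2+C\,\E(\epsilon^i)^2 .
\]
Backward induction bounds $\E\sup_t|y^i_t-w(t,x^i_t)|^2$ by $C\,\E(\epsilon^i)^2$. Gronwall's inequality for $x^i-\bar x^i$ completes the proof.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Part (ii) is contained in Lemma \ref{limits}.

For (i), choose an entropy flow $m^s$ from $m_0+s$ for each $s$. Put $I(s)=\int_0^T\!\int\one\cdot z\;m^s_t(\dd z)\,\dd t$. By Lemma \ref{order}, $I$ is nondecreasing. Any two entropy flows $m,\hat m$ from $m_0+s$ lie between $m^{s-\epsilon}$ and $m^{s+\epsilon}$. If $\mu\preceq\mu'$, an ordered coupling shows that $\bd_1(\mu,\mu')\le\int\one\cdot z\,\dd(\mu'-\mu)$. Hence
\[
\int_0^T\bd_1(m_t,\hat m_t)\,\dd t\le2\big(I(s+\epsilon)-I(s-\epsilon)\big).
\]
So $m_0+s\in\mathcal G$ at every continuity point $s$ of $I$. In particular $\mathcal G$ is dense. By Lemma \ref{limits}, the diameter of the set of entropy flows from $m_0$ is a $\bd_2$-upper semicontinuous function of $m_0$. Its zero set $\mathcal G$ is therefore a $G_\delta$.

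For (iii), part (ii) shows that $m^N\to m$ in probability. We have $\bd_1(m^{N,i}_t,m^N_t)\le\frac1N(|x^i_t|+\int|z|\,\dd m^{N,i}_t)$, and $\max_i|x^i_0|/N\to0$ by uniform integrability. Thus $\max_i\E(\epsilon^i)^2\to0$, and Lemma \ref{stab} gives the convergence of trajectories. The $\bar x^i$ are independent and solve an SDE with Lipschitz drift. Their empirical measure therefore converges to the law of the frozen solution started from $m_0$. This law must be $m_t$, which is \eqref{cc}.

The statement about the game follows from Proposition \ref{game}, since $\mathbf P_U$ is Lipschitz.\hfill$\Box$

\appendix

\section{Proof of the comparison theorem}\label{app1}

Let $V$ be an entropy subsolution and $V'$ an entropy supersolution. Put $S=1+\|V\|_\infty+\|V'\|_\infty$.

\paragraph{Distances.}
Define the cones $\mathcal C_0=\{\xi\in\R^d:\xi\le0\}$ and $\mathcal C_l=\{\xi\le0:\xi_l=0\}$. Let $r_a(\xi)$ be the distance from $\xi$ to $\mathcal C_a$. Thus $r_0(\xi)=|\xi^+|$ and $r_l(\xi)^2=\xi_l^2+\sum_{j\ne l}(\xi_j^+)^2$. Let $\bd_+(m,m')$ be the infimum of $\E|(X-X')^+|$ over all couplings of $m$ and $m'$. Inserting the law of $\min(X,X')$, we get from (A1) and (A2)
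\begin{equation}\label{onesided}
\begin{aligned}
&f_a(t,x,y,m)-f_a(t',x',y',m')\\
&\qquad\le L\big(|t-t'|+r_a(x-x')+|y_a-y'_a|+(y_0-y'_0)^++\bd_+(m,m')\big),
\end{aligned}
\end{equation}
and the analogous bound for $g_a$.

Choose $L_0$ large and a smooth function $\Xi$ on $[0,\infty)$ with $\Xi(0)=0$, $0\le\Xi'\le L_0$, and
\begin{equation}\label{Xi}
\Xi''=-(B+2)(\Xi'+1),\qquad \Xi'>\max(L,S)\qquad\text{on }[0,1].
\end{equation}

\paragraph{Translation.}
Put $\Lambda=4\sqrt d(L_0+L)+2$ and $K=4L(\sqrt d+\Lambda+1)$. For small $\delta_0>0$, let $\delta=\delta(t)=\delta_0e^{-Kt}$ and $\lambda=K\delta(T)\le1$. Define
\[
\tilde V(t,x,m)=V'(t,x+\delta\one,m+\delta)+\Lambda\delta\one .
\]
The class of test functions is invariant under this change of variables. By the chain rule, $\tilde V$ satisfies the mirror images of (E2) and (E3) for the coefficients
\[
\tilde b=b(t,x+\delta\one,y-\Lambda\delta\one)+K\delta\one,\qquad
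\tilde f=f(t,x+\delta\one,y-\Lambda\delta\one,m+\delta)+\Lambda K\delta\one .
\]
The choice of $\Lambda$ and $K$ gives
\begin{equation}\label{margin}
\tfrac12K\delta\le\tilde b_l-b_l\le2K\delta,\qquad \tilde f_a-f_a\ge\tfrac12\Lambda K\delta,\qquad \tilde V\ge g-C\sqrt{T-t}\,\one .
\end{equation}
We take $\delta_0$ so small that $|\tilde b|,|\tilde f|\le B+1$ and $V_a-\tilde V_a\le S$.

\paragraph{Doubling.}
Let $\kappa\in(0,1)$. Choose a smooth $\varphi\ge\Xi$ that is constant near $0$, equals $\Xi$ on $[\kappa,\infty)$, and satisfies $0\le\varphi'\le L_0$. Then $\min(Lr,S)\le\varphi(r)\le L_0\max(r,\kappa)$. Put $K_2=L(\sqrt dL_0+2)$ and, for $\alpha>0$,
\begin{gather*}
\Gamma=\alpha\big(e^{K_2(T-t)}\jp x+e^{K_2(T-t')}\jp{x'}\big),\qquad \Gamma_a(t,x,t',x')=\varphi(r_a(x-x'))+\Gamma,\\
E(t,m,t',m')=\max_a\sup_{x,x'}\big[V_a(t,x,m)-\tilde V_a(t',x',m')-\Gamma_a(t,x,t',x')\big].
\end{gather*}
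The supremum is attained and $E$ is upper semicontinuous. With $\Psi\ge0$ as in Lemma \ref{soft}, put
\[
J(t,m,t',m')=e^{-K_1(t+t')}\big[\Psi(m,m')+(t-t')^2+\varepsilon\big(1+M(m)+M(m')\big)\big].
\]
This function is lower semicontinuous and has compact sublevel sets. It is an upper test function in $(t,m)$ and in $(t',m')$. For bounded Borel maps $v,v'$, let
\[
\cL[v,v']=\cS^+[v]J-\tilde\cS^-[v'](-J).
\]
Here $\cS^+$ acts on $(t,m)$, while $\tilde\cS^-$ acts on $(t',m')$ and uses $\tilde b$.

\begin{proposition}\label{key}
Fix $\delta_0$ as above and $R\ge1$, and let $\kappa$ be small enough. One can choose $K_1$, $\varepsilon$ and $\Psi$ so that the following hold for all small $\alpha$.
\begin{enumerate}
\item[(a)] If $J\le\varepsilon R$, then $|t-t'|\le\kappa$ and $\bd_+(m,m')\le\kappa$. If $t=t'$, $m\preceq m'$ and $2+M(m)+M(m')<R$, then $J<\varepsilon R$.
\item[(b)] If $J\le\varepsilon R$ and $v_a(z)-v'_a(z')\le2\kappa+\Gamma_a(t,z,t',z')$ for all $a,z,z'$, then $\cL[v,v']<0$.
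\item[(c)] If $J<\varepsilon R$, then $E<\kappa$.
\end{enumerate}
\end{proposition}

\paragraph{Proof.}
\emph{Step 1: choice of the parameters, and proof of (a).}
Let $K_0$ be the constant of Lemma \ref{gen} for $\lambda$ and $L_1=L(1+L_0)$. Put
\[
C_3=2d+2(B+1),\qquad K_1=K_0+C_3+1,\qquad R_1=Re^{2K_1T}.
\]
Given $\varepsilon\le1$, take $\eta\le\varepsilon$ with $K_0(\eta+\sqrt\eta)\le\varepsilon/2$. Let $\Psi$ be given by Lemma \ref{soft} for $R_1$ and $\eta$.

On $\{J\le\varepsilon R\}$ we have $M(m),M(m')\le R_1$, $(t-t')^2\le\varepsilon R_1$ and $\cD(m,m')\le\varepsilon(R_1+1)$. By Lemma \ref{dual}, $|t-t'|$ and $\bd_+(m,m')$ tend to $0$ uniformly on this set as $\varepsilon\to0$. This gives the first part of (a). The second part follows from $\Psi\le\eta$ when $m\preceq m'$.

By (E1), \eqref{margin}, the bound \eqref{onesided} for $g$ and $\varphi(r)\ge\min(Lr,S)$, we can also choose $\varepsilon$ so that
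\begin{equation}\label{term}
E<\kappa/2\qquad\text{if }J\le\varepsilon R\text{ and }\max(t,t')=T .
\end{equation}

\emph{Step 2: proof of (b).}
Put $\beta=b(t,\cdot,v)$ and $\beta'=\tilde b(t',\cdot,v')$. We have $|z_l-z'_l|\le r_l(z-z')$, and $b_l$ is nondecreasing in $y_l$. So \eqref{margin} gives, for $\kappa$ small compared with $\lambda$,
\[
\beta_l(z)-\beta'_l(z')\le L_1r_l(z-z')-\lambda/4+C\alpha(\jp z+\jp{z'}).
\]
With $\iota=e^{-K_1(t+t')}$ and $\bar h$ from Lemma \ref{soft},
\[
D_mJ=\iota(D\bar h+2\varepsilon z),\qquad D_{m'}J=\iota(-D\bar h+2\varepsilon z),\qquad(\partial_t+\partial_{t'})J=-2K_1J .
\]
Since $D\bar h\ge0$, the terms of $\cL[v,v']$ that contain $\bar h$ are at most $\iota$ times the left side of \eqref{genineq}. Hence
\[
\cL[v,v']\le-2K_1J+\iota\big[K_0(\Psi+\eta+\sqrt\eta)+C\alpha\sqrt{1+R_1}+C_3\varepsilon(1+M(m)+M(m'))\big].
\]
For small $\alpha$ the right side is at most $-K_1J<0$.

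\emph{Step 3: there is no crossing by a jump.}
Suppose that (c) fails. Then the minimum $s_*$ of $J$ on the closed set $\{E\ge\kappa\}$ is attained, and $s_*<\varepsilon R$. We claim that
\begin{equation}\label{nojump}
E\le\kappa\qquad\text{on }\{J\le s_*\}.
\end{equation}
Otherwise there is $(t,m,t',m')$ with $J=s_*$ and $E>\kappa$. By \eqref{term}, $t,t'<T$. Put $v=V(t,\cdot,m)$, $v'=\tilde V(t',\cdot,m')$ and
\[
k_a(s,x)=\kappa+\inf_{x'}\big[v'_a(x')+\Gamma_a(s,x,t',x')\big],\qquad
k'_a(s',x')=-\kappa+\sup_x\big[v_a(x)-\Gamma_a(t,x,s',x')\big].
\]
These functions are continuous, $k$ is bounded below, and $k'$ is bounded above. By the minimality of $s_*$, we have $V(s,\cdot,\mu)\le k(s,\cdot)$ whenever $J(s,\mu,t',m')<s_*$. Likewise $\tilde V(s',\cdot,\mu')\ge k'(s',\cdot)$ whenever $J(t,m,s',\mu')<s_*$. Since $E>\kappa$, both $v\le k(t,\cdot)$ and $v'\ge k'(t',\cdot)$ fail.

Apply (E3) to $V$ with the test function $J$, and its mirror image to $\tilde V$ with $-J$. In the second integral replace $\theta$ by $1-\theta$. With
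\[
v^\theta=(1-\theta)\min(v,k(t,\cdot))+\theta v,\qquad v'^{\,\theta}=(1-\theta)v'+\theta\max(v',k'(t',\cdot)),
\]
we obtain $\int_0^1\cL[v^\theta,v'^{\,\theta}]\,\dd\theta\ge0$. On the other hand, the definitions of $k$ and $k'$ give
\[
v^\theta_a(z)-v'^{\,\theta}_a(z')\le(1-\theta)\big[k_a(t,z)-v'_a(z')\big]+\theta\big[v_a(z)-k'_a(t',z')\big]\le\kappa+\Gamma_a(t,z,t',z').
\]
So $\cL[v^\theta,v'^{\,\theta}]<0$ for every $\theta$, by (b). This contradiction proves \eqref{nojump}.

\emph{Step 4: an interior maximum.}
By \eqref{nojump} and compactness, there is $s^*\in(s_*,\varepsilon R)$ such that $E\le2\kappa$ on $\{J\le s^*\}$. Choose a smooth $H\ge0$ with $H'>0$, $H(s_*)\le\kappa/2$ and $H(s^*)>2\kappa$. The maximum of $E-H(J)$ on $\{J\le s^*\}$ is at least $\kappa/2$. At a maximizer $(t,m,t',m')$ we therefore have $J<s^*$ and $E\ge\kappa/2$. By \eqref{term}, $t,t'<T$.

Let $a,x,x'$ attain $E$, and put $r=r_a(x-x')$. Then $r<1$, because $\varphi(1)>S$. Let $c$ be the projection of $x-x'$ on $\mathcal C_a$. Put $e=(x-x'-c)/r$, with $e=0$ if $r=0$. The smooth function $\xi\mapsto\varphi(|\xi-c|)$ touches $\varphi(r_a(\xi))$ from above at $x-x'$. Its gradient there is $p=\varphi'(r)e$.

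We now reduce to finite dimension. Let $h_1,\dots,h_n$ be the functions that define $\Psi$. For $\zeta=(s,z,\xi,\varrho)$, put
\[
w(\zeta)=\max\big\{V_a(s,z,\mu):\ \mu(h_j)=\xi_j\text{ for }j\le n,\ M(\mu)\le\varrho\big\}.
\]
Define $w'(\zeta')$ by the corresponding minimum of $\tilde V_a$. The constraint sets are compact. So $w$ is upper and $w'$ lower semicontinuous on the closed set where these constraint sets are nonempty.

Write $J$ as a smooth function $\hat J$ of $(s,\xi,\varrho,s',\xi',\varrho')$. It has positive derivatives in $\varrho$ and $\varrho'$. Therefore
\[
w(\zeta)-w'(\zeta')-\varphi(|z-z'-c|)-\Gamma-H(\hat J)
\]
has a local maximum at the image of our maximizer.

We apply the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}. It states the following for functions on locally compact sets. Suppose $w(\zeta)-w'(\zeta')-\chi(\zeta,\zeta')$ has a local maximum, with $\chi\in C^2$, and let $\nu>0$. Then there are limiting superjets $(D_\zeta\chi,X)$ of $w$ and limiting subjets $(-D_{\zeta'}\chi,X')$ of $w'$ such that $\operatorname{diag}(X,-X')\le D^2\chi+\nu(D^2\chi)^2$.

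We test this inequality on vectors in the $(z,z')$ variables, with $\nu$ small. Vectors $(u,u)$, with $u$ in an orthonormal basis, give
\begin{equation}\label{tr1}
\operatorname{tr}(X_{zz}-X'_{z'z'})\le C\alpha .
\end{equation}
If $r>\kappa$, we use instead $(e,-e)$ and the vectors $(u,u)$ with $u\perp e$. This gives
\begin{equation}\label{tr2}
\operatorname{tr}(X_{zz}-X'_{z'z'})\le4\Xi''(r)+C\alpha .
\end{equation}

The limiting superjet is approximated by quadratic polynomials that touch $w$ from above at points $\zeta_n$, with $w(\zeta_n)$ converging to the value of $w$ at the maximizer. Their $\varrho$-derivatives are positive for large $n$. Hence a measure $\mu_n$ that attains $w(\zeta_n)$ satisfies $M(\mu_n)=\varrho_n$. Each polynomial thus defines an upper test function touching $V_a$ at $(s_n,z_n,\mu_n)$, and (E2) applies. The same reasoning applies to $\tilde V$, with measures $\mu'_n$.

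Along a subsequence, $\mu_n$ and $\mu'_n$ converge for $\bd_1$. By semicontinuity, their limits attain $w$ and $w'$ at the limit points. Since $H$ is strictly increasing, they form another maximizer with the same $a,t,x,t',x'$ and the same moments. We rename them $m$ and $m'$.

The integrands in $\cS^+$ are jointly upper semicontinuous and have linear growth. Those in $\tilde\cS^-$ are lower semicontinuous and have linear growth. So the viscosity inequalities pass to the limit. Subtracting them, with $v=V(t,\cdot,m)$ and $v'=\tilde V(t',\cdot,m')$, we get
\begin{equation}\label{sum}
\begin{aligned}
0\le{}&H'(J)\cL[v,v']-K_2\Gamma+\tfrac12\operatorname{tr}(X_{zz}-X'_{z'z'})+C\alpha\\
&+\cH^+_a(t,x,v(x),m,p)-\tilde\cH^-_a(t',x',v'(x'),m',p).
\end{aligned}
\end{equation}
The first term is negative by (b), since $E\le2\kappa$.

\emph{Step 5: the contradiction.}
If $r>\kappa$, then \eqref{sum}, \eqref{tr2} and \eqref{Xi} give
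\[
0\le2\Xi''(r)+2(B+1)(\Xi'(r)+1)+C\alpha\le-2+C\alpha .
\]
This is false for small $\alpha$.

Now let $r\le\kappa$. Take $y\le v(x)$ and $y'\ge v'(x')$ with equality in component $a$. Then $y_a\ge y'_a$, because $E>0$. For $l\ne a$ we have $e_l\ge0$, and $|x_l-x'_l|\le\kappa$ whenever $e_l\ne0$. Let $a'$ be $0$, or $a$, or an index with $e_{a'}>0$. In each case $r_{a'}(x-x')\le r$, so $E\le2\kappa$ gives
\[
y_{a'}-y'_{a'}\le(2+L_0)\kappa+\Gamma .
\]
We use (A2), \eqref{onesided} and (a). With $C_*$ depending only on $d$, $L$ and $L_0$,
\[
\big(b(t,x,y)-b(t',x',y')\big)\cdot p+f_a(t,x,y,m)-f_a(t',x',y',m')\le C_*\kappa+K_2\Gamma .
\]
By \eqref{margin}, replacing $b,f$ by $\tilde b,\tilde f$ at the primed point adds at most $(2\sqrt dL_0-\Lambda/2)K\delta(t')\le-\lambda$. So \eqref{sum} and \eqref{tr1} give $0\le C_*\kappa+C\alpha-\lambda$. This is false when $C_*\kappa\le\lambda/2$ and $\alpha$ is small. Hence (c) holds.\hfill$\Box$

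\paragraph{Proof of Theorem \ref{th1}.}
(\textbf{Comparison}) Let $m\prec m'$. For small $\delta_0$ we have $m\preceq m'-\delta(t)$. Apply Proposition \ref{key}(a) and (c), with $R$ large, at $(t,m,t,m'-\delta(t))$. Letting $\alpha\to0$ and then $\kappa\to0$, we get
\[
V_a(t,x,m)\le V'_a(t,x',m')+\Lambda\delta(t)+L_0|x-x'+\delta(t)\one| .
\]
Letting $\delta_0\to0$ gives (i).

(\textbf{Existence and uniqueness}) The pair \eqref{relaxed} is an entropy solution by Lemmas \ref{lemE2} and \ref{lemE3}. Let $(\uV',\oV')$ be any entropy solution. For $s>0$, part (i) gives
\[
\oV(t,x,m)\le\uV'(t,x,m+s)\le\oV'(t,x,m+s).
\]
Letting $s\downarrow0$ and using upper semicontinuity, we get $\oV\le\oV'$. Exchanging the two solutions gives equality. The proof that $\uV=\uV'$ is the same, with $s\uparrow0$.

(\textbf{Shocks}) The same argument with $x'\ne x$ shows that $\oV_a$ and $\uV_a$ are $L_0$-Lipschitz in $x$. For fixed $(t,x,m)$, the function $s\mapsto\oV_a(t,x,m+s)$ is nondecreasing. By (i), it equals $\uV_a(t,x,m+s)$ at each of its continuity points. Taking $x$ rational gives (iii).\hfill$\Box$

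\paragraph{Proof of Lemma \ref{order}.}
Take $V=\oV$ and $V'=\uV$. Choose $\delta_0$ so small that $m_0\preceq m'_0-\delta_0$, and put $\tilde m_t=m'_t-\delta(t)$.

By the intermediate value theorem, the drift of $m$ at $(t,z)$ equals $b(t,z,y)$ for some $y\le V(t,z,m_t)$. Similarly, the drift of $\tilde m$ equals $\tilde b(t,z,y')$ for some $y'\ge\tilde V(t,z,\tilde m_t)$. Hence $t\mapsto J(t,m_t,t,\tilde m_t)$ is absolutely continuous, with derivative at most
\[
\cL\big[V(t,\cdot,m_t),\tilde V(t,\cdot,\tilde m_t)\big].
\]
For large $R$, this function of $t$ starts below $\varepsilon R$, by Proposition \ref{key}(a). By (b) and (c), its derivative is negative as long as it stays below $\varepsilon R$. So it stays there up to time $T$, and $\bd_+(m_t,\tilde m_t)\le\kappa$. Since $\kappa$ is arbitrary, $m_t\preceq m'_t-\delta(t)$.\hfill$\Box$

\section{Properties of the stochastic order}\label{app2}

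Let $\cA$ be the convex set of nondecreasing $h\in C^4(\R^d)$ with $h(0)=0$ and $|D^jh|\le1$ for $1\le j\le4$. Define
\[
\cD(m,m')=\sup_{h\in\cA}(m-m')(h)\ge0 .
\]

\begin{lemma}\label{dual}
We have $m\preceq m'$ if and only if $\bd_+(m,m')=0$, and then $\cD(m,m')=0$. If $\cD\le1$, then $\bd_+\le C\cD^{1/4}$.
\end{lemma}

\paragraph{Proof.}
The cost $|(x-x')^+|$ vanishes on the diagonal and satisfies the triangle inequality. By Kantorovich duality, $\bd_+$ is therefore the supremum of $(m-m')(h)$ over nondecreasing $1$-Lipschitz functions $h$. This gives the first statement. Mollifying $h$ at a scale $\sigma\le1$ changes it by at most $\sigma$, and gives an element of $C\sigma^{-3}\cA$ up to an additive constant. So $\bd_+\le2\sigma+C\sigma^{-3}\cD$, and we optimize in $\sigma$.\hfill$\Box$

\begin{lemma}\label{soft}
Given $R_1,\eta>0$, there are $h_1,\dots,h_n\in\cA$ and a smooth function $\Psi\ge0$ of the numbers $(m-m')(h_j)$ with the following properties when $M(m),M(m')\le R_1$. First, $|\Psi-\cD|\le\eta$. Second, $D_m\Psi=-D_{m'}\Psi=D\bar h$ for some $\bar h\in\cA$, depending on $(m,m')$, with $(m-m')(\bar h)\ge\cD-\eta$.
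\end{lemma}

\paragraph{Proof.}
By the Arzel\`a--Ascoli theorem, $\cA$ is totally bounded for the norm $\sup|h|/\jp z^2$. So there are $h_1=0,h_2,\dots,h_n\in\cA$ with $\max_j(m-m')(h_j)\ge\cD-\eta/2$ for all such $m,m'$. Choose $\nu>0$ with $\nu\log n\le\eta/2$, and put
\[
\Psi=\nu\log\sum_j\exp\big((m-m')(h_j)/\nu\big).
\]
Then $\bar h=\sum_jw_jh_j$, where the $w_j$ are the normalized exponential weights. The claims follow from the inequality $\Psi\ge\max_j(m-m')(h_j)$ and the identity $\Psi=(m-m')(\bar h)-\nu\sum_jw_j\log w_j$.\hfill$\Box$

\begin{lemma}\label{gen}
Let $\lambda\in(0,1]$, $L_1\ge1$ and $\alpha'\ge0$. Let $\beta,\beta'$ be Borel vector fields, bounded by $B+1$, such that for all $l,z,z'$,
\[
\beta_l(z)-\beta'_l(z')\le L_1r_l(z-z')-\lambda/4+\alpha'(\jp z+\jp{z'}).
\]
There is $K_0=K_0(d,B,L_1,\lambda)\ge1$ with the following property. If $h\in\cA$ and $(m-m')(h)\ge\cD(m,m')-\eta$ with $0<\eta\le1$, then
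\begin{equation}\label{genineq}
\begin{aligned}
&\int\big(\tfrac12\Delta h+\beta\cdot Dh\big)\dd m-\int\big(\tfrac12\Delta h+\beta'\cdot Dh\big)\dd m'\\
&\qquad\le K_0\big(\cD(m,m')+\sqrt\eta\big)+\sqrt d\,\alpha'\int\jp z\,\dd(m+m').
\end{aligned}
\end{equation}
\end{lemma}

\paragraph{Proof.}
We first insert a smooth order-preserving field between $\beta$ and $\beta'$. Put
\[
\beta^\circ_l(u)=\max\Big\{-B-2,\ \sup_z\big[\beta_l(z)-\alpha'\jp z-L_1r_l(z-u)\big]\Big\}.
\]
This function is bounded, $L_1$-Lipschitz, and nondecreasing in $u_j$ for $j\ne l$. It satisfies $\beta_l-\alpha'\jp\cdot\le\beta^\circ_l\le\beta'_l-\lambda/4+\alpha'\jp\cdot$. Mollify it at the scale $\lambda/(8L_1)$ and add $\lambda/8$. The resulting field $\hat\beta$ has the same monotonicity, has derivatives bounded in terms of $d,B,L_1,\lambda$, and satisfies
\[
\beta_l-\alpha'\jp\cdot\le\hat\beta_l\le\beta'_l+\alpha'\jp\cdot .
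\]
Since $Dh\ge0$ and $|Dh|\le1$, it remains to bound $(m-m')(\hat{\mathcal L}h)$, where $\hat{\mathcal L}=\frac12\Delta+\hat\beta\cdot D$.

Let $Z_\tau(z)$ be the flow of $\dd Z=\hat\beta(Z)\,\dd\tau+\dd W$, and put $P_\tau h=\E h(Z_\tau)$. Because $\partial_j\hat\beta_l\ge0$ for $j\ne l$, the flow is nondecreasing in $z$. For $\tau\le1$ we have, pathwise, $|DZ_\tau-I|\le C\tau$ and $|D^jZ_\tau|\le C\tau$ for $2\le j\le4$. Hence $P_\tau h-P_\tau h(0)\in(1+C\tau)\cA$. Also $|P_\tau h-h-\tau\hat{\mathcal L}h|\le C\tau^2$, since $\hat{\mathcal L}^2h$ is bounded. Therefore
\[
\tau\,(m-m')(\hat{\mathcal L}h)\le(1+C\tau)\cD-(\cD-\eta)+2C\tau^2 .
\]
Taking $\tau=\sqrt\eta$ proves \eqref{genineq}.\hfill$\Box$

\end{document}
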